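# Learning to Detect Polynomially Likely Arrangements in Spread Backgrounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning an object detector from positive examples alone. An image is described by $d$ binary tests, and an arrangement is a conjunction of tests. Fleuret and Geman showed that certain arrangements appear on objects with a probability that decays only polynomially in their size, and suggested that the decay on background is exponential. We show how to turn such a gap into a polynomial-time learning algorithm.

Suppose $k^\gamma$ unknown arrangements of size $k$ cover the object class, where $\gamma$ is fixed and $k$ exceeds a constant depending on $\gamma$ and the required accuracy. From $O(k^{2\gamma}\log d)$ examples, and in time $d^{O(\gamma+1)}$, we learn a classifier that misses an arbitrarily small fixed fraction of objects. If every arrangement $B$ has background probability at most $q^{|B|}$, for a fixed $q<1$, the false alarm rate is at most $q^k$ up to an arbitrarily small loss in the exponent. This exponent is optimal, and no independence is assumed under either distribution. For non-integer $\gamma$ and $k=d^{o(1)}$, the number of statistical queries of tolerance $k^{-\lceil\gamma\rceil}$ required at $q=1/2$ is $d^{2\lceil\gamma\rceil\pm o(1)}$.

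## 1 Introduction

Given examples of an object class, and none of the background, we want a classifier that accepts nearly every object and almost no background. Since a scene contains a great many subimages, the false alarm rate must be far smaller than the miss rate.

Fleuret and Geman [9] based their approach on a difference between two rates of decay. They proved that a "$\rho$-decomposable" arrangement of $k$ common tests appears on objects with probability at least of order $k^{-\gamma}$, where $\gamma=\log_2(1/\rho)$. On background, they expected and observed an exponential decrease with size. Their ideal classifier counts all the decomposable arrangements present in an image. These are too numerous to list, so they grew a sample of them from the bottom up. Neither error rate of the resulting classifier was bounded.

We ask whether the difference in decay is enough to make a good detector efficiently learnable. Exhaustive search takes time about $d^k$. One could search only among arrangements of size $j<k$, but a detector that fires on such an arrangement has false alarm rate at least $q^j$ in independent clutter of density $q$. It may therefore seem that the exponent of the false alarm rate must be paid for in the exponent of the running time.

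Our main result (Theorem 1) separates the two. For fixed $\gamma$ and large $k$, and for any object distribution, we learn in polynomial time a classifier that accepts nearly all occurrences of every arrangement of size $k$ and probability at least $k^{-\gamma}$. On every background with exponential decay at all sizes, its false alarm exponent is nearly that of one known arrangement in independent clutter. The same holds when only a prescribed fraction of the arrangement is visible, provided that fraction exceeds the clutter density.

The algorithm never finds the arrangements. It learns one array of moments of order $2\lfloor\gamma\rfloor+2$, and accepts an image if the image fits a relaxed template dominated by that array. The main step in the analysis (Theorem 2) approximates the relaxed templates using genuine arrangements, with few of each size. Exponential decay then applies through a union bound.

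Theorem 3 gives a matching lower bound for algorithms that access the objects by estimating probabilities. It holds even when the covering arrangements are all decomposable.

## 2 Learning from Positive Examples

Detection by arrangements of edges was developed in [2], [9] and [10]. In learning theory, a union of $s$ arrangements is a monotone DNF formula. De, Diakonikolas and Servedio [5] learn the distribution of the satisfying assignments of a DNF in time $d^{O(\log(s/\epsilon))}$, provided that distribution is uniform. The recent positive-only algorithms in [7] and [18] use unlabeled data from a reference distribution. Distribution-free methods, such as reliable learning [14] and margin-based learning [11], use both labels, and their bounds are superpolynomial here. (The Euclidean margin is only of order $\sqrt{k/d}$.) We know of no earlier polynomial-time algorithm with the guarantees of Theorem 1.

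Several of our ideas have clear precedents. Semidefinite moment relaxations locate small subpopulations in [13] and [16], under moment assumptions on the subpopulation. Lasserre and Pauwels [17] use a moment matrix to recognize typical points. Closest in method is the work of Diakonikolas, Hopkins, Pensia and Tiegel [6], who use majorizing measures to transfer semidefinite certificates from the Gaussian to all subgaussian distributions. Our backgrounds satisfy only a one-sided condition, so the negative increments of an ordinary chaining argument are not controlled.

That condition is Talagrand's notion of a spread measure [22]. Park and Pham [20] showed that the event that a positive selector process exceeds a large multiple of its expected supremum is covered by rare conjunctions. Theorem 2 is in the same spirit. We cannot afford a large multiple, however, because we want the sharp exponent and allow $q$ close to one.

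## 3 Statistical Framework

### 3.1 Arrangements and Templates

An image is a vector $X\in\{0,1\}^d$ of test outcomes, with law $P_1$ on objects and $P_0$ on background. A classifier $f$ has error rates $\alpha(f)=P_1(f=0)$ and $\beta(f)=P_0(f=1)$.

For an arrangement $A\subset\{1,\dots,d\}$, put $X_A=\prod_{i\in A}X_i$. A family of arrangements *covers* the class if, with $P_1$-probability one, some member is present. Following [9], $A$ is *$\rho$-decomposable* if it is a single test, or if it splits into two $\rho$-decomposable parts whose sizes differ by at most one and whose correlation under $P_1$ is at least $\rho$.

To allow for occlusion, fix $k<d$ and $0<a\le1$. A *template* is an element of
$$\mathcal W_k=\Big\{w\in\mathbb R^d:\ 0\le w_i\le 1/k,\ \sum_i w_i=1\Big\},$$
and $w$ *matches* $x$ if $\langle w,x\rangle\ge a$. An arrangement with $|A|\ge k$ gives the template $1_A/|A|$. For $a=1$, this template matches exactly when $X_A=1$.

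**Definition:** *For $0<q<1$, the background is $(K,q)$-spread if $P_0(X_B=1)\le Kq^{|B|}$ for every $B\subset\{1,\dots,d\}$.*

Logarithms are natural unless marked, and $D(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$.

### 3.2 The Main Theorem

**THEOREM 1:** *There is a universal constant $C$ with the following property. Let $0<\delta,\mu,\zeta\le\frac12$, and let $t\ge1$ be an integer such that*
$$k\ \ge\ C\,\delta^{-16}\,t\,\mu^{-1/t}.\tag{1}$$
*From $m=\lceil (C/\delta)^{16t}\mu^{-2}\log(d/\zeta)\rceil$ independent samples of an arbitrary $P_1$, one can construct, in time polynomial in $d^t$ and $\log(1/\zeta)$, a classifier $f$ that is computable in time $d^{O(t)}$ and satisfies the following.*

*(a) With probability at least $1-\zeta$, simultaneously for all $w\in\mathcal W_k$,*
$$P_1(w\text{ matches }X,\ f(X)=0)\le\mu .$$

*(b) For every training set and every $(K,q)$-spread background with $q<a-\delta$,*
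$$\beta(f)\le K\exp\big\{-k\,[D(a-\delta\|q)-\delta]\big\}.$$

The algorithm is not given $K$ or $q$. As $\delta\to0$, the exponent in (b) tends to $D(a\|q)$, which is $\log(1/q)$ for $a=1$.

No larger exponent is possible. Let the tests be independent Bernoulli($q$) under $P_0$, and let $P_1$ be $P_0$ conditioned on a match with one arrangement of size $k$. If $ak$ is an integer, every $f$ satisfying the inequality in (a) has
$$\beta(f)\ge\tfrac12P(\mathrm{Bin}(k,q)\ge ak)\ge\frac{e^{-kD(a\|q)}}{2(k+1)} .$$

### 3.3 Polynomial Decay

**COROLLARY:** *Fix $\gamma>0$ and $0<\delta,\epsilon,\zeta\le\frac12$, and take $a=1$. For $k\ge k_0(\gamma,\delta,\epsilon)$, a classifier satisfying (b) can be learned from $O(k^{2\gamma}\log d)$ examples in time $d^{O(\gamma+1)}$, so that with probability at least $1-\zeta$:*

1. *If some $k^\gamma$ arrangements of size $k$ cover all but a fraction $\alpha^*$ of the objects, then $\alpha(f)\le\alpha^*+\epsilon$.*
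2. *For every nonempty family $\mathcal A$ of arrangements of size $k$, however large, and every threshold $c_k\ge k^{-\gamma}|\mathcal A|$,*
$$P_1\Big(\sum_{A\in\mathcal A}X_A\ge c_k,\ f=0\Big)\le\epsilon .$$
3. *If $\rho=2^{-\gamma}$ and $\xi=\min_iP_1(X_i=1)>0$, then $P_1(f=0\mid X_A=1)\le\epsilon/\xi$ for every $\rho$-decomposable $A$ of size $k$.*

**Proof:** Take $\mu=\epsilon k^{-\gamma}$ and $t=\lfloor\gamma\rfloor+1$. Since $\gamma/t<1$, condition (1) holds for large $k$. By Markov's inequality and (a), the probability in 2 is at most $\mu|\mathcal A|/c_k\le\epsilon$. Taking $c_k=1$ gives 1. Statement 3 follows from (a) and the theorem of [9], which says that $P_1(X_A=1)\ge\xi\rho^{\log_2k}=\xi k^{-\gamma}$. ∎

Sections 4 and 5 prove part (b) of Theorem 1, and Section 6 proves the rest.

## 4 A Graded Approximation of Templates

### 4.1 Width

Let $g$ be uniform on $\{-1,1\}^d$. The *width* of a finite nonempty $T\subset\mathbb R^d$ is
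$$b(T)=E\max_{w\in T}\langle w,g\rangle.$$
We use the following combination of the theorem of Bednorz and Latała [3, Theorem 1.1] with Talagrand's majorizing measure theorem [23].

**Chaining theorem:** *There is a universal $L$ such that every such $T$ admits a map $u:T\to\mathbb R^d$ and successively finer partitions $\mathcal P_0,\mathcal P_1,\dots$ of $T$, with $|\mathcal P_n|\le2^{2^n}$, satisfying*
$$\|w-u(w)\|_1\le Lb(T),\qquad\sum_{n\ge0}2^{n/2}\Delta_n(w)\le Lb(T)\tag{2}$$
*for all $w\in T$. Here $\Delta_n(w)$ is the Euclidean diameter of the image under $u$ of the cell of $\mathcal P_n$ containing $w$.*

### 4.2 Monotone Chains

Spreadness controls the upper tails of sums with nonnegative coefficients. We therefore need a chain whose increments are all nonnegative.

**THEOREM 2:** *There is a universal $C_1\ge1$ with the following property. Let $3\le r\le k$ be an integer and let $T\subset\mathcal W_k$ be finite and nonempty. Then there are*

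- *a set $\mathcal V$ of at most $e^{k/r}$ vectors $v\in[0,1/k]^d$ with $\|v\|_1\le1$, and*
- *a family $\mathcal G$ of arrangements, each of size at least $rk$, with $\sum_{B\in\mathcal G}e^{-|B|/r}\le1$,*

*such that each $w\in T$ is within $\ell_1$-distance $C_1r\,b(T)$ of a vector*
$$\tilde w=v+\sum_{B\in\mathcal G}\lambda_B1_B,\qquad v\in\mathcal V,\quad\lambda_B\ge0 .$$

**Proof:** Apply the chaining theorem. Clipping each coordinate of each $u(w)$ to $[0,1/k]$ preserves (2), so assume $u(w)\in[0,1/k]^d$. Choose a representative of every cell, and let $\pi_n(w)$ be the image under $u$ of the representative of the cell of $w$ in $\mathcal P_n$. Suppressing $w$ from the notation,
$$\|\pi_n-u\|_2\le\Delta_n,\qquad\|\pi_{n+1}-\pi_n\|_2\le\Delta_n .$$
Since $T$ is finite, (2) forces $\Delta_n=0$ for large $n$.

Let $n_0$ be the largest integer with $2^{n_0}\le k/r$. For $n\ge n_0$ put
$$J_n=r^22^{n+1}>rk,\qquad\kappa_n=\Delta_n/\sqrt{J_n}.$$
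By (2),
$$S:=\sum_{n\ge n_0}\sqrt{J_n}\,\Delta_n\le\sqrt2\,rLb(T).$$
Define, coordinate by coordinate,
$$z_n=\max_{n_0\le l\le n}(\pi_l-\kappa_l)_+ .$$
The vector $z_n$ depends only on the cell of $w$ in $\mathcal P_n$. The sequence is nondecreasing and is eventually equal to some $z\ge u$.

*The overshoot.* Since $u\ge0$, we have $z-u\le\sum_{l\ge n_0}(\pi_l-u-\kappa_l)_+$. Terms with $\kappa_l=0$ vanish. For the others, use $(y-\kappa)_+\le y^2/(4\kappa)$. This gives
$$\|z-u\|_1\le\sum_{l\ge n_0:\ \kappa_l>0}\frac{\Delta_l^2}{4\kappa_l}=\frac S4 .$$

*The increments.* Let $h_n=z_{n+1}-z_n\ge0$. Because $z_{n+1}\le\max(z_n,\pi_{n+1})$ and $z_n\ge\pi_n-\kappa_n$,
$$h_n\le|\pi_{n+1}-\pi_n|+\kappa_n .$$
By Cauchy–Schwarz, the sum of $h_n$ over any set of at most $J_n$ coordinates is at most
$$\sqrt{J_n}\Delta_n+J_n\kappa_n=2\sqrt{J_n}\Delta_n.$$

Write $h_n=\int_0^\infty1_{\{i:\,h_{n,i}>y\}}\,dy$, a nonnegative combination of indicators of nested sets. Discard the sets with at most $J_n$ elements. The discarded vector is at most $h_n$ and is supported on at most $J_n$ coordinates, so its $\ell_1$-norm is at most $2\sqrt{J_n}\Delta_n$.

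*The count.* Let $\mathcal G$ consist of the retained sets, over all $w$ and $n$. The vector $h_n$ takes at most $2^{2^{n+1}}$ values, and each value has at most one level set of each size. Hence
$$\sum_{B\in\mathcal G}e^{-|B|/r}\le\sum_{n\ge n_0}2^{2^{n+1}}\sum_{j>J_n}e^{-j/r}\le r\sum_{n\ge0}(2e^{-r})^{2^{n+1}}\le8re^{-2r}\le1 .$$

Since $z=z_{n_0}+\sum_{n\ge n_0} h_n$, we have shown that $w$ is within distance $\epsilon_0=Lb(T)+\frac94S$ of a vector $z_{n_0}+\sum\lambda_B1_B$. The vector $z_{n_0}$ lies in $[0,1/k]^d$, takes at most $2^{2^{n_0}}\le e^{k/r}$ values, and has $\ell_1$-norm at most $1+\epsilon_0$. Replacing it by $v=z_{n_0}/\max(1,\|z_{n_0}\|_1)$ adds at most $\epsilon_0$ to the error. ∎

### 4.3 A Bound on Background Matches

The next lemma is a weighted form of the Chernoff bound of Panconesi and Srinivasan [19].

**LEMMA 1:** *Let $P_0$ be $(K,q)$-spread, $v\in[0,1/n]^d$, $\|v\|_1\le1$ and $q\le p<1$. Then*
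$$P_0\big(\langle v,X-q\mathbf 1\rangle\ge p-q\big)\le Ke^{-nD(p\|q)} .$$

**Proof:** The function $\psi(\lambda)=\log(1-q+qe^\lambda)-q\lambda$ is convex and nonnegative, and $\psi(0)=0$. For $\lambda\ge0$, the product
$$e^{\lambda n\langle v,X\rangle}=\prod_i\big(1+(e^{\lambda nv_i}-1)X_i\big)$$
expands as a nonnegative combination of the $X_B$. Bounding each term by spreadness gives
$$E_0\,e^{\lambda n\langle v,X-q\mathbf 1\rangle}\le Ke^{\sum_i\psi(\lambda nv_i)}\le Ke^{n\psi(\lambda)} .$$
Apply Markov's inequality and optimize over $\lambda$. ∎

**PROPOSITION:** *Let $c=1/(516\,C_1)$, $0<\delta\le\frac12$ and $k\ge129\delta^{-3}$. Suppose $T\subset\mathcal W_k$ is finite with $b(T)\le c\delta^4$, and $P_0$ is $(K,q)$-spread with $q<a-\delta$. Then*
$$P_0\Big(\max_{w\in T}\langle w,X\rangle\ge a-\frac\delta4\Big)\le Ke^{-k[D(a-\delta\|q)-\delta]} .$$

**Proof:** Put $\eta=\delta/4$ and $r=\lceil2\eta^{-3}\rceil\le129\delta^{-3}$. Theorem 2 gives $\|w-\tilde w\|_1\le\eta$, and in particular $\|\tilde w\|_1\le2$.

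If $\langle w,x\rangle\ge a-\eta$, then $\langle\tilde w,x-q\mathbf 1\rangle\ge a-q-2\eta$. Suppose also that $\langle1_B,x\rangle\le(q+\eta)|B|$ for every $B\in\mathcal G$. Then the terms $\lambda_B1_B$ contribute at most $2\eta$ to this inner product, so
$$\langle v,x-q\mathbf 1\rangle\ge a-\delta-q.$$
By Lemma 1, the probability we are bounding is therefore at most
$$Ke^{k/r}e^{-kD(a-\delta\|q)}+K\sum_{B\in\mathcal G}e^{-|B|D'},\qquad D'=D(q+\eta\|q).$$

Pinsker's inequality gives $D'\ge2\eta^2\ge2/r$. Also $D'\ge\eta\log(1/q)-\log2$, so
$$\eta\log(1/q)\le D'+1\le D'/\eta^2.$$
Using both properties of $\mathcal G$,
$$\sum_{B\in\mathcal G}e^{-|B|D'}\le e^{-rk(D'-1/r)}\le e^{-rkD'/2}\le q^k\le e^{-kD(a-\delta\|q)} .$$
Finally, $e^{k/r}+1\le e^{2k/r}\le e^{\delta k}$. ∎

## 5 The Classifier

We now construct a set of templates that has small width and can be searched efficiently.

### 5.1 Relaxed Templates

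Let $N=d^{2t}$. We regard an array indexed by $\{1,\dots,d\}^{2t}$ also as a $d^t\times d^t$ matrix, and use the entrywise inner product. Let $\mathcal M$ be the compact convex set of arrays $M$ such that:

- $M$ is a probability distribution, invariant under permutations of its $2t$ indices;
- $M$ is positive semidefinite;
- its one-index marginal $w(M)$ lies in $\mathcal W_k$;
- $E\langle M,g^{\otimes2t}\rangle\le(t/k)^t$.

For every $w\in\mathcal W_k$ we have $w^{\otimes2t}\in\mathcal M$. The last condition holds because
$$E\langle w,g\rangle^{2t}\le(2t-1)!!\,\|w\|_2^{2t}\le(t/k)^t.$$
We need a standard form of Jensen's inequality for these arrays.

**LEMMA 2:** *For $R\in\mathcal M$ and $y\in\mathbb R^d$, $\ \langle w(R),y\rangle^{2t}\le\langle R,y^{\otimes2t}\rangle$.*

**Proof:** Let $\nu_j=\langle R,y^{\otimes j}\otimes\mathbf 1^{\otimes(2t-j)}\rangle$, so that $\nu_0=1$ and $\nu_1=\langle w(R),y\rangle$. By symmetry, $(\nu_{i+j})_{0\le i,j\le t}$ is the Gram matrix, in the form $R$, of the vectors $y^{\otimes i}\otimes\mathbf 1^{\otimes(t-i)}$. The linear functional $z^j\mapsto\nu_j$ is therefore nonnegative on squares of polynomials of degree at most $t$. Every nonnegative univariate polynomial of degree at most $2t$ is a sum of such squares. Apply the functional to the nonnegative polynomial $z^{2t}-\nu_1^{2t}-2t\nu_1^{2t-1}(z-\nu_1)$. ∎

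### 5.2 The Decision Rule

With $c$ as in the Proposition, set
$$\theta=\tfrac13(c\delta^4)^{2t},\qquad\sigma=1+\frac4{\mu\theta}.$$
If $C\ge45c^{-4}$, condition (1) implies $k\ge129\delta^{-3}$ and
$$5(t/k)^t\le\mu\theta^2,\qquad\text{hence}\qquad\sigma(t/k)^t\le\theta.\tag{3}$$

Let $\mathcal Y$ be the set of symmetric positive semidefinite $d^t\times d^t$ matrices with entries in $[-1,1]$. Note that $\langle Y,M\rangle\ge0$ for $Y\in\mathcal Y$ and $M\in\mathcal M$. Define the *excess* of an image $x$ over $M\in\mathcal M$ by
$$e(x,M)=\min_{R\in\mathcal M}\ \max_{Y\in\mathcal Y}\ \Big\{\big(a-\langle w(R),x\rangle\big)_++\langle Y,R-\sigma M\rangle\Big\}.\tag{4}$$
It is nonnegative because $0\in\mathcal Y$. It is small when some relaxed template nearly matches $x$ and is nearly dominated by $\sigma M$.

The classifier $f_M$ is any deterministic rule that accepts when $e(x,M)\le\theta$ and rejects when $e(x,M)>2\theta$. The gap allows (4) to be computed approximately.

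### 5.3 False Alarms

We prove (b) for $f_M$, whatever $M\in\mathcal M$ may be. Assume some image is accepted, since otherwise there is nothing to prove.

For each accepted $x$, let $R_x$ attain the minimum in (4), and put $w_x=w(R_x)$. After maximization over $Y$, both terms in (4) are nonnegative. Hence
$$\langle w_x,x\rangle\ge a-2\theta\ge a-\delta/4,$$
and $\langle Y,R_x\rangle\le\sigma\langle Y,M\rangle+2\theta$ for all $Y\in\mathcal Y$.

Take $Y=g^{\otimes2t}$. By Lemma 2,
$$\max_x\,\langle w_x,g\rangle^{2t}\le\sigma\langle M,g^{\otimes2t}\rangle+2\theta .$$
By (3), the right side has expectation at most $3\theta=(c\delta^4)^{2t}$. Thus $T=\{w_x\}$ has width at most $c\delta^4$, and the Proposition gives (b). ∎

## 6 Learning

Since every $M\in\mathcal M$ satisfies the false alarm bound, training needs to attend only to the objects.

### 6.1 One Example

The expression in (4) is convex in $R$ and linear in $Y$, so the minimum and maximum may be exchanged. It follows that $e(x,M)$ is convex in $M$. It also follows that there is $Y=Y(x,M)\in\mathcal Y$, which we choose by a fixed rule, such that
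$$\big(a-\langle w(R),x\rangle\big)_++\langle Y,R\rangle-\sigma\langle Y,M\rangle\ge e(x,M)\quad\text{for all }R\in\mathcal M .$$
Taking $R=M$ gives
$$\langle Y(x,M),M\rangle\le\frac1{\sigma-1}=\frac{\mu\theta}4.\tag{5}$$
Taking $R=w^{\otimes2t}$ when $w$ matches $x$, and using positivity when it does not, gives
$$\langle Y(x,M),w^{\otimes2t}\rangle\ge e(x,M)\,1_{\{w\text{ matches }x\}}\quad\text{for all }w\in\mathcal W_k.\tag{6}$$
Thus a missed example supplies one direction that favors all of its matching templates at once.

### 6.2 The Algorithm

Let $x^{(1)},\dots,x^{(m)}$ be the training set and let $H$ denote Shannon entropy. For $j=1,\dots,m$, compute
$$M_j=\arg\max_{M\in\mathcal M}\Big\{H(M)+\sqrt{\tfrac{\log N}m}\sum_{l<j}\langle Y_l,M\rangle\Big\},\qquad Y_j=Y(x^{(j)},M_j).$$
Output $f=f_{\bar M}$, where $\bar M=\frac1m\sum_jM_j$.

This is "follow the regularized leader." On the simplex, $H$ takes values in $[0,\log N]$ and is 1-strongly concave for the $\ell_1$-norm. The standard regret bound [21, Theorem 2.11] then states that, for any arrays $Y_j$ with entries in $[-1,1]$,
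$$\frac1m\sum_j\langle Y_j,R-M_j\rangle\le2\sqrt{\frac{\log N}m}\quad\text{for all }R\in\mathcal M.\tag{7}$$

**Proof of (a):** Let $\bar Y_j=E_1Y(X,M_j)$, where the expectation is over a fresh object $X$. The arrays $\bar Y_j-Y_j$ are martingale differences. Conditionally on the past, each entry lies in an interval of length 2. By the Azuma–Hoeffding inequality, with probability at least $1-\zeta$, all $N$ entries of $\frac1m\sum_j(\bar Y_j-Y_j)$ are at most $\sqrt{2\log(N/\zeta)/m}$.

On this event, let $w$ be any template, and recall that $w^{\otimes2t}$ is a probability vector. Then
$$\begin{aligned}
E_1\big[e(X,\bar M)\,1_{\{w\text{ matches }X\}}\big]
&\le\frac1m\sum_j\langle\bar Y_j,w^{\otimes2t}\rangle\\
&\le\frac1m\sum_j\langle Y_j,w^{\otimes2t}\rangle+\sqrt{\frac{2\log(N/\zeta)}m}\\
&\le\frac{\mu\theta}4+4\sqrt{\frac{\log(N/\zeta)}m}\ \le\ \frac{\mu\theta}2 .
\end{aligned}\tag{8}$$
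The first line uses convexity and (6), and the third uses (7) and (5). The final inequality holds when $m\ge256(\mu\theta)^{-2}\log(N/\zeta)$, which is true for large enough $C$.

Since $f(X)=0$ implies $e(X,\bar M)>\theta$, Markov's inequality gives (a), with $\mu/2$ in place of $\mu$. ∎

### 6.3 Computation

By (3), the quantities $1/\mu$, $1/\theta$, $\sigma$ and $m/\log(d/\zeta)$ are all $d^{O(t)}$. Every step is a convex program over $\mathcal M$ or $\mathcal Y$, and both sets have explicit separation oracles.

Both sets also contain a known ball of radius $2^{-\mathrm{poly}(N)}$ in their affine hulls. For $\mathcal Y$, center it at half the identity. For $\mathcal M$, note that since $k<d$, the set $\mathcal W_k$ contains the probability simplex shrunk by the factor $d^{-2}$ about its center. Let $w$ range over the barycentric grid of order $2t$ in this small simplex. By polynomial interpolation, the arrays $w^{\otimes2t}$ affinely span the symmetric arrays of sum one, and they have short rational entries.

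The ellipsoid method [12] therefore gives feasible solutions to any inverse polynomial accuracy in time $N^{O(1)}$. Suppose each $Y(x,M)$ is optimal to within $\epsilon'$, and each $M_j$ is within $\epsilon'$ of the exact maximizer in $\ell_1$, which strong concavity lets us ensure. Then (5), (6) and (7) each lose at most $\epsilon'$. For $\epsilon'=\mu\theta/6$, the spare factor of two in (8) absorbs the loss. This completes the proof of Theorem 1. ∎

### 6.4 Learning from Estimated Probabilities

A *statistical query* of tolerance $\tau$ [15] returns $E_1\phi(X)$ to within $\tau$, for a function $\phi$ with values in $[-1,1]$ chosen by the learner. As with other first-order methods [8], our algorithm can be run with such queries.

Take $m=\lceil k^{2t}\log N\rceil$. Let $Y_j$ be an entrywise estimate of $\bar Y_j$ with tolerance $k^{-t}$, clipped to $[-1,1]$. By (5), (6) and (7), the left side of (8) is at most $\mu\theta/4+4k^{-t}$, and by (3) this is at most $\mu\theta/2$. Hence both conclusions of Theorem 1 are obtained with
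$$d^{2t}\,\lceil2t\,k^{2t}\log d\rceil\quad\text{queries of tolerance }k^{-t}.\tag{9}$$

## 7 A Lower Bound from Codes

The following synthetic problem shows that the factor $d^{2t}$ in (9) is necessary. We hide a distribution with uniform low-order marginals on unknown coordinates, a standard device (see, e.g., [4]).

**THEOREM 3:** *Let $t\ge1$ and $k\ge2$, and let $d\ge16k^2$ be even. There are a $(1,\frac12)$-spread background and a family of object distributions with the following properties.*

- *Each object distribution is covered by at most $2(2k)^{t-1}$ arrangements of size $k$, all $\frac13$-decomposable.*
- *Suppose an algorithm uses statistical queries of tolerance $\tau$ and, for every member of the family, achieves $\alpha(f)\le\frac18$ and $\beta(f)\le\frac14$ with probability at least $\frac23$. Then it makes at least $\tau^2\big(d/(2k^2)\big)^{2t}$ queries, even if it knows $P_0$.*

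### 7.1 Images and Objects

Let $d'=d/2$, and encode $y\in\{0,1\}^{d'}$ as the image $(y,\mathbf 1-y)$. Under $P_0$, let $y$ be uniform. Then $P_0(X_B=1)$ is either $0$ or $2^{-|B|}$.

The dual BCH construction [1] gives a linear space $\mathcal C\subset\mathbb F_2^k$ with $|\mathcal C|\le2(2k)^{t-1}$, such that every nonzero vector of $\mathcal C^\perp$ has weight at least $2t$. For an injection $S:\{1,\dots,k\}\to\{1,\dots,d'\}$, let $Q_S$ be the law of the image when $y$ is uniform subject to $y\circ S\in\mathcal C$. The object distribution $P_1^S$ is the equal mixture of $Q_S$ and the point mass at the image in which all tests are on.

For $z\in\mathcal C$, let $A_z$ consist of the $k$ tests asserting that $y\circ S=z$. These arrangements cover the class.

Let $B,B'$ be disjoint nonempty subsets of $A_z$, and let $p,p',p''$ be the $Q_S$-probabilities that $B$, $B'$ and $B\cup B'$ are present. Each equals $2^{-\text{rank}}$ for the corresponding coordinate projection of $\mathcal C$. Therefore $p,p'\le\frac12$ and $p''\ge pp'$.

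Under $P_1^S$, the covariance of $X_B$ and $X_{B'}$ is at least $(1-p)(1-p')/4$, and their variances are $(1-p^2)/4$ and $(1-p'^2)/4$. Their correlation is at least
$$\sqrt{\frac{(1-p)(1-p')}{(1+p)(1+p')}}\ge\frac13 .$$
Thus every $A_z$ is $\frac13$-decomposable.

### 7.2 The Number of Queries

Regard a query $\phi$ as a function of $y$, with Fourier coefficients $\hat\phi$. Identifying binary vectors with sets,
$$\Gamma_S(\phi):=E_{Q_S}\phi-E_0\phi=\sum_{J\in\mathcal C^\perp\setminus\{0\}}\hat\phi(S(J)).$$
Put $\omega_j=\binom kj/\binom{d'}j\le(k/d')^j$. By Cauchy–Schwarz, with $J$ ranging over subsets of $\{1,\dots,k\}$,
$$\Gamma_S(\phi)^2\le\Big(\sum_{|J|\ge2t}\omega_{|J|}\Big)\Big(\sum_{|J|\ge2t}\frac{\hat\phi(S(J))^2}{\omega_{|J|}}\Big).$$
For uniformly random $S$, the second factor has mean at most $\sum_U\hat\phi(U)^2\le1$. The first factor is at most $\sum_{j\ge2t}(k^2/d')^j/j!$. Hence
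$$E_S\,\Gamma_S(\phi)^2\le\Lambda:=(k^2/d')^{2t}\le\tfrac1{64}.\tag{10}$$

Run an algorithm that makes $n$ queries, answering according to the equal mixture of $P_0$ and the all-on image. Its queries and its output $f$ are then independent of $S$. By (10), each answer violates the tolerance for $P_1^S$ with probability at most $\Lambda/(4\tau^2)$.

The required error rates imply $Q_S(f=1)\ge\frac34$ and hence $\Gamma_S(f)\ge\frac12$. By (10), this has probability at most $4\Lambda\le\frac1{16}$. Against an oracle that gives the above answers whenever they are within tolerance, we obtain
$$\frac23\le\frac{n\Lambda}{4\tau^2}+\frac1{16}.$$
Therefore $n\ge\tau^2/\Lambda$, which proves Theorem 3. ∎

### 7.3 The Exact Exponent

Fix a non-integer $\gamma>0$ and put $t=\lceil\gamma\rceil$. Consider the task of achieving $\alpha\le\frac18$ and $\beta\le\frac14$, for all classes covered by $k^\gamma$ arrangements of size $k$ and all $(1,\frac12)$-spread backgrounds.

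For large $k$ we have $2(2k)^{t-1}\le k^\gamma$, so Theorem 3 applies. (If $d$ is odd, add a test that is always off.) The upper bound (9) applies with $a=1$, $\delta=\frac1{10}$ and $\mu=k^{-\gamma}/8$. Consequently, for $k\ge k_0(\gamma)$ and $k=d^{o(1)}$, the number of queries of tolerance $k^{-t}$ that is necessary and sufficient is
$$d^{\,2\lceil\gamma\rceil\pm o(1)} .$$

## 8 Conclusion

Polynomial likelihood on objects and exponential decay on background together permit polynomial-time learning from positive examples, with an essentially optimal false alarm exponent. For a class covered by $s$ arrangements of large size $k$, the degree of the polynomial is governed by $\log s/\log k$. In the statistical query model this dependence cannot be removed, even for decomposable arrangements.

The results have limits. The constants in (1) are far too large for the small arrangements used in [9], and we report no experiments. Spreadness is required at every size, although a background within total variation distance $\epsilon$ of a spread one adds at most $\epsilon$ to the false alarm rate. The lower bound applies only to statistical queries.

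Finally, the classifier solves a semidefinite program for each subimage. We do not know whether the same guarantees can be learned efficiently in the form of a coarse-to-fine sequence of filters that dismisses most background after a few tests.
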